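\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\title{One-sided Littlewood--Paley inequalities and multi-level monotonicity testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Multi-level tests of monotonicity look for negative local coefficients of a function. In this paper, we prove that these negative coefficients alone determine, up to constant factors, the distance from the function to the monotone cone. No smoothness is assumed. The result holds in every $L_p$, $1<p<\infty$, for the Haar system sampled twice as densely as usual and for continuous transforms with general compactly supported kernels. It is false for the Haar basis itself. It remains true for convexity and fails for all shape constraints of higher order. More generally, when the coefficients are replaced by $r\times r$ local Hankel matrices, their negative eigenvalues measure the distance to the cone $f^{(m)}\ge0$ if and only if $m\le 2r$. As an application, we construct a linear-time adaptive test and show that it attains the minimax $L_2$ separation rate against piecewise monotone and piecewise convex/concave alternatives.
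\end{abstract}

\section{Introduction}

A standard setting for non-parametric monotonicity testing is the model
\begin{equation}\label{model}
Y(t)=f(t)+\sigma n(t),\quad t\in[0,1],
\end{equation}
with an unknown $f\in L_2[0,1]$, a white Gaussian noise $n(\cdot)$, and a given $\sigma>0$. Writing $\M_1$ for the cone of non-decreasing functions, one tests
\[
\mathbf H_0:\ f\in\M_1\quad\text{vs.}\quad \mathbf H_1:\ f\notin\M_1 .
\]
The difficulty of a given alternative $f$ is measured by its $L_2$ distance $\dist_2(f,\M_1)$ to the cone. Indeed, the Neyman--Pearson test of the projection of $f$ against $f$ keeps its level on all of $\M_1$. So the greatest power that a level $\alpha$ test can have at $f$ is
\begin{equation}\label{envelope}
\pi_\alpha(f)=\Phi\bigl(\dist_2(f,\M_1)/\sigma-t_\alpha\bigr),\qquad \Phi(t_\alpha)=1-\alpha,
\end{equation}
where $\Phi$ is the standard Gaussian distribution function.

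Many of the known tests are built from local statistics that estimate the slope of $f$ in windows of all positions and sizes. We refer to Hall and Heckman \cite{HH}, D\"umbgen and Spokoiny \cite{DS}, Baraud, Huet, and Laurent \cite{BHL}, and Chetverikov \cite{C}; see also Akakpo, Balabdaoui, and Durot \cite{ABD}. Their power is usually studied for smooth alternatives and distances of sup-norm type. Blanchard, Carpentier, and Gutzeit \cite{BCG} point out that results of this kind transfer poorly to the Euclidean distance. Separation in $L_p$ was treated, under H\"older smoothness, by Juditsky and Nemirovski \cite{JN}.

Golubev and Pouet \cite{GP} proposed to dispense with smoothness altogether. They consider the functionals
\[
\theta_{h,t}(f)=\frac1h\int_t^{t+h}f(x)\,dx-\frac1h\int_{t-h}^{t}f(x)\,dx
\]
for $h\in\mathcal H=\{2^{-1},2^{-2},\dots\}$ and $t\in\mathcal G_h=\{h,3h,\dots,1-h\}$, which are rescaled Haar coefficients. They replace $\mathbf H_0$ by the hypothesis that all these numbers are non-negative and find the critical signal/noise ratios of multi-level Bayes and MAP tests. This raises the question studied below: \emph{do the negative coefficients of a function tell how far it is from being monotone?}

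On the grids $\mathcal G_h$ they do not. The function
\begin{equation}\label{example}
f=\one_{[1/4,1/2)}+\one_{[3/4,1]}
\end{equation}
is not monotone and has no negative Haar coefficient. With more windows every non-monotone function has a negative coefficient, but a quantitative difficulty remains. A steep increase makes the coefficients of nearby windows positive, so it can hide a decrease at many levels at once. Nor can Parseval's identity be applied to the negative coefficients separately, since in a redundant system they cannot be changed independently of the others.

We show that this hiding nevertheless costs only a constant factor (Theorem \ref{th:haar}). The main result, Theorem \ref{th:main}, settles the same question for all the cones $f^{(m)}\ge0$, all $1<p<\infty$, and a wide class of kernels. Theorem \ref{th:multi} deals with several variables. In Section \ref{sec:tests} we derive an adaptive test and prove that it is rate optimal over classes defined only by boundedness and by the number of changes of shape. All proofs are in the Appendix.

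\section{One-sided Littlewood--Paley inequalities}

\subsection{Monotone functions}

Let us add to $\mathcal G_h$ the even multiples of $h$ and put
\[
\mathcal G^*_h=\{h,2h,\dots,1-h\},\qquad
\mathcal E(f)=\sum_{h\in\mathcal H}\ \sum_{t\in\mathcal G^*_h}h\,[\theta_{h,t}(f)]_-^2 ,
\]
where $[x]_-=\max(-x,0)$.

\begin{theorem}\label{th:haar}
There are absolute constants $0<c<C<\infty$ such that for every $f\in L_2[0,1]$
\[
c\,\mathcal E(f)\le \dist_2^2(f,\M_1)\le C\,\mathcal E(f).
\]
\end{theorem}

The left inequality is of Bessel type, and the content of the theorem is the right one. Together with \eqref{envelope}, it gives an exact meaning to the reduction proposed in \cite{GP}.

\begin{cor}
For every $f\in L_2[0,1]$
\[
\Phi\Bigl(\sqrt{c\,\mathcal E(f)}\big/\sigma-t_\alpha\Bigr)\le\pi_\alpha(f)\le
\Phi\Bigl(\sqrt{C\,\mathcal E(f)}\big/\sigma-t_\alpha\Bigr).
\]
\end{cor}

Thus, if $\mathcal E(f)=o(\sigma^2)$, no test detects $f$, whatever its positive coefficients may be.

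\begin{rem}
If $f$ is constant on $2^j$ equal cells, the levels $h\le2^{-j}$ contribute a geometric series to $\mathcal E(f)$. So the residual sum of squares of isotonic regression can be approximated within an absolute factor in one pass over the data, with $O(j)$ stored numbers. In this finite setting Theorem \ref{th:haar} is an error bound in the sense of Hoffman \cite{Ho}, with a constant free of the dimension.
\end{rem}

\subsection{Shape constraints of any order}

Fix $m\ge1$ and $1<p<\infty$. Let $\M_m$ be the closed cone of all $f\in L_p[0,1]$ with $f^{(m)}\ge0$ in the sense of distributions on $(0,1)$. In particular, $\M_2$ consists of convex functions.

Let $\mathcal A$ be the set of functions $a$ on $\mathbb R$ that vanish outside $[0,1]$ and whose distributional derivative $a^{(m)}$ is a function of finite total variation $\TV(a^{(m)})$. For $I=[t,t+\ell]$ we write $a_I(x)=a((x-t)/\ell)$. When $I\subseteq[0,1]$, we put
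\begin{equation}\label{pairing}
[f,a]_I=(-1)^m\int_0^1f(t+\ell y)\,a^{(m)}(y)\,dy
=(-1)^m\ell^{\,m-1}\int f\,(a_I)^{(m)} .
\end{equation}
By shrinking and mollifying $a$, one sees that
\begin{equation}\label{positive}
[f,a]_I\ge0\quad\text{if } f\in\M_m,\ a\in\mathcal A,\ a\ge0 .
\end{equation}

A \emph{system} consists of a kernel $K$, a family $\I$ of windows, and a measure $\nu$ on $\I$. We consider two kinds.
\begin{itemize}
\item \emph{Continuous systems.} Here $K$ is any non-negative, non-zero element of $\mathcal A$, the family $\I$ contains all $[t,t+\ell]\subseteq[0,1]$, and $\nu(dI)=\ell^{-2}\,dt\,d\ell$.
\item \emph{The dyadic system.} Here $K(y)=B_m((m+1)y)$, where $B_m$ is the cardinal B-spline of degree $m$ supported on $[0,m+1]$. The windows are $[i2^{-j},(i+m+1)2^{-j}]\subseteq[0,1]$, and $\nu$ is the counting measure.
\end{itemize}
In the dyadic system, $[f,K]_I$ is a fixed multiple of the $m$-th difference of consecutive cell averages of $f$. For $m=1$ these are the numbers $\theta_{h,t}(f)$, $t\in\mathcal G_h^*$. The continuous system with $m=1$ and $K(y)=[y(1-y)]_+$ gives local least squares slopes, as in \cite{HH}.

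Given $r\ge1$, we attach to each window the Hankel matrix
\[
H_I(f)=\Bigl(\bigl[f,\,y^{i+l}K(y)\bigr]_I\Bigr)_{0\le i,l<r}.
\]
The negative part of its smallest eigenvalue is
\[
\lambda_I(f)=\max_{\deg P<r,\ |P|\le1}\bigl(-[f,KP^2]_I\bigr),
\]
where $|P|$ is the Euclidean norm of the coefficients of the polynomial $P$. For $r=1$ this is simply the negative part of $[f,K]_I$. The one-sided square function is
\[
S^-f(x)=\biggl[\int_{\I}\lambda_I^2(f)\,\one_I(x)\,\nu(dI)\biggr]^{1/2}.
\]
From now on $c$ and $C$ denote positive constants that depend only on $m,r,p,K$ and may change from line to line.

\begin{theorem}\label{th:main}
Let $m,r\ge1$ and $1<p<\infty$, and take any of the above systems. If $m\le2r$, then for all $f\in L_p[0,1]$
\begin{equation}\label{main}
c\,\|S^-f\|_p\le\dist_p(f,\M_m)\le C\,\|S^-f\|_p .
\end{equation}
If $m>2r$, then
\[
\inf\bigl\{\|S^-f\|_p:\ \dist_p(f,\M_m)\ge1\bigr\}=0 .
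\]
\end{theorem}

Theorem \ref{th:haar} is the dyadic case with $m=r=1$ and $p=2$, where $\|S^-f\|_2^2=2\mathcal E(f)$. We see that scalar coefficients measure the distance to monotonicity and to convexity, but to no cone of higher order. For $m=3,4$ matrices of size two are necessary and sufficient, and so on.

The main step of the proof is a dual statement. A non-negative Sobolev function can be split into \emph{non-negative} local pieces, with the same bound as in its ordinary, signed, wavelet expansion. Put $L=m+3$, $b(y)=B_{m+2}(Ly)$, and
\[
\J_j=\bigl\{[i2^{-j},(i+L)2^{-j}]:\ i\in\mathbb Z\bigr\},\qquad \J=\bigcup_{j\ge0}\J_j .
\]

\begin{proposition}\label{pr:dec}
Let $1<q<\infty$, and let $u\ge0$ vanish outside $[0,1]$ and have $u^{(m)}\in L_q(\mathbb R)$. Then
\[
u=\sum_{I\in\J,\ I\subseteq[0,1]}b_I R^I\quad\text{in }L_1,
\]
where each $R^I$ is a polynomial of degree at most $m$ that is non-negative on $I$, and the numbers $c_I=|I|^{-m}\max_IR^I$ satisfy
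\[
\Bigl\|\Bigl(\sum_Ic_I^2\one_I\Bigr)^{1/2}\Bigr\|_q\le C(m,q)\,\|u^{(m)}\|_q .
\]
\end{proposition}

The closest earlier result known to us comes from multigrid methods for obstacle problems. For $m=1$ and $q=2$, Tai \cite{T} obtains non-negative multi-level decompositions by taking local minima, with a bound that grows with the number of levels. Local minima lose the first-order oscillation of $u$ at every level, and these losses are not square summable. We approximate $u$ by polynomials in \emph{relative} error and bound this error by the square summable quantities of Dorronsoro \cite{Do}. Treating separately the intervals on which a non-negative function is close to a polynomial of lower degree is an idea of Fefferman and Phong \cite{FP}; see also Bony \cite{Bo}. Arguments of Helly type are used for non-negative interpolation by Fefferman, Israel, and Luli \cite{FIL}.

\subsection{Several variables}

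Let $\M^{[d]}$ be the cone of functions in $L_2([0,1]^d)$ that are non-decreasing in each variable. Let $\mathcal E_i(f)$ be obtained by applying $\mathcal E$ in the $i$-th variable and integrating over the others.

\begin{theorem}\label{th:multi}
With the constants of Theorem \ref{th:haar}, for every $d\ge1$
\[
c\max_{i\le d}\mathcal E_i(f)\le\dist_2^2\bigl(f,\M^{[d]}\bigr)\le C\sum_{i=1}^d\mathcal E_i(f).
\]
\end{theorem}

For smooth $f$ the Cauchy--Schwarz inequality gives $\mathcal E_i(f)\le\int[\partial_if]_-^2$. So the upper bound strengthens the dimension-free directed Poincar\'e inequality of Ferreira Pinto \cite{F}, and it requires no derivatives. Our passage from one variable to $d$ variables follows the dynamical method of \cite{F} and Fei and Ferreira Pinto \cite{FF}.

\section{Adaptive multi-level tests}\label{sec:tests}

We return to \eqref{model}, with $\sigma\le1/2$, and test $\mathbf H_0: f\in\M_m$. Let $\mathcal F_m(k)$ be the class of all $f$ with $|f|\le1$ for which $(0,1)$ can be cut at $k$ points, or fewer, so that on each open piece either $f^{(m)}\ge0$ or $f^{(m)}\le0$. The pieces are unknown, and $f$ may jump between them. For $m=1$ these are the bounded piecewise monotone functions.

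\subsection{MAP tests}

Let $m=1$. The MAP tests of \cite{GP} reject $\mathbf H_0$ if
\begin{equation}\label{map}
\theta_{h,t}(Y)<-\sigma\sqrt{2/h}\;q_h\quad\text{for some }h,t,
\end{equation}
where the thresholds $q_h$ are determined by a prior on $\mathcal H$. In view of \eqref{example}, we let $t$ run over $\mathcal G_h^*$. Even then, such a test may miss a violation whose energy is spread over many levels.

\begin{proposition}\label{pr:map}
There are $f_\sigma\in\mathcal F_1(1)$ such that, as $\sigma\to0$,
\[
\dist_2^2(f_\sigma,\M_1)\ge c\,\sigma^2\log^2(1/\sigma),
\]
and every test \eqref{map} of a fixed level $\alpha\in(0,1)$ has power at most $\alpha+o(1)$ at $f_\sigma$.
\end{proposition}

\subsection{A tree test}

Theorem \ref{th:main} suggests adding up the negative energy along the levels. We take the dyadic system with $p=2$ and $r=\lceil m/2\rceil$. For a dyadic cell $D=[i2^{-j},(i+1)2^{-j}]\subseteq[0,1]$ put
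\[
I(D)=[i2^{-j},(i+m+1)2^{-j}],\qquad v_D(f)=|I(D)|^{1/2}\lambda_{I(D)}(f),
\]
with $v_D=0$ if $I(D)\not\subseteq[0,1]$. By Theorem \ref{th:main},
\begin{equation}\label{energy}
\dist_2^2(f,\M_m)\le C\sum_Dv_D^2(f).
\end{equation}

Let $j_\sigma=\lceil2\log_2(1/\sigma)\rceil$. A \emph{tree} is a non-empty set of cells of levels $j\le j_\sigma$ that is closed under taking parents. Let $\Gamma$ be a constant such that
\begin{equation}\label{bessel}
\sum_{I\in\I}|I|\,\|H_I(g)\|_F^2\le\Gamma\|g\|_2^2\quad\text{for all }g,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. It exists by \eqref{tv} and Lemma \ref{lem:lp} below. Put $\varkappa=2\Gamma(r^2+6)\log2$. The tree test rejects $\mathbf H_0$ if
\[
Z=\max_T\sum_{D\in T}\biggl[\frac{v_D^2(Y)}{\sigma^2}-\varkappa\biggr]>\varkappa\log\frac1\alpha .
\]
The penalty corresponds to a prior on trees that decays exponentially in their size. As in dyadic CART \cite{D}, $Z$ is the value at the root of the recursion
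\[
V(D)=v_D^2(Y)/\sigma^2-\varkappa+[V(D')]_++[V(D'')]_+ ,
\]
where $D',D''$ are the halves of $D$ and $V=0$ beyond level $j_\sigma$. So the cost is linear in the number of cells. Detection of signals along a path in a tree was studied in \cite{ACHZ}.

\begin{theorem}\label{th:oracle}
The tree test has level $\alpha$ on $\M_m$. Its type II error probability at $f\in L_2[0,1]$ is at most $\beta$ if, for some tree $T$,
\begin{equation}\label{suff}
\sum_{D\in T}v_D^2(f)>4\varkappa\sigma^2\Bigl(|T|+\log\frac1{\alpha\beta}\Bigr).
\end{equation}
In particular, this is so whenever
\[
\dist_2^2(f,\M_m)\ge C\min_T\biggl\{\sum_{D\notin T}v_D^2(f)+\sigma^2\Bigl(|T|+\log\frac1{\alpha\beta}\Bigr)\biggr\}.
\]
\end{theorem}

Only windows in which $f$ violates the constraint enter the bias term. So the roughness of $f$ in the regions where it satisfies the constraint costs nothing.

\begin{theorem}\label{th:minimax}
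For every $k\ge1$, the tree test has type II error probability at most $\beta$ at all $f\in\mathcal F_m(k)$ with
\[
\dist_2^2(f,\M_m)\ge C\sigma^2\Bigl(k\log\frac1\sigma+\log\frac1{\alpha\beta}\Bigr).
\]
Conversely, let $\epsilon\in(0,1)$ be fixed, $\sigma\to0$, and $2\le k\le\sigma^{\epsilon-1}$. Then every level $\alpha$ test has type II error probability at least $1-\alpha-o(1)$ at some $f\in\mathcal F_m(k)$ with
\[
\dist_2^2(f,\M_m)\ge c\,\epsilon\,\sigma^2k\log\frac1\sigma .
\]
\end{theorem}

In this range of $k$ the minimax separation rate is therefore $\sigma\sqrt{k\log(1/\sigma)}$ for every order $m$, and the tree test attains it without knowing $k$. By Proposition \ref{pr:map}, for fixed $k$ no test of the form \eqref{map} does so. A related phenomenon is known for discrete distributions, where monotonicity can be tested against $k$-modal alternatives with a sample size independent of the support size \cite{DDS}.

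\section{Appendix}

\subsection{Auxiliary square function bounds}

For numbers $c_I$ indexed by a family $\mathcal K$ of intervals we write
\[
\|c_I\|_{p,\mathcal K}=\Bigl\|\Bigl(\sum_{I\in\mathcal K}c_I^2\one_I\Bigr)^{1/2}\Bigr\|_{L_p(\mathbb R)} .
\]
For a continuous system the sum is replaced by the integral with respect to $\nu$. Let $M$ be the uncentered Hardy--Littlewood maximal operator. We use two classical facts.
\begin{itemize}
\item The Fefferman--Stein inequality \cite{FS}: $M$ is bounded on $L_p(\ell_s)$ for $1<p,s<\infty$.
\item Paley's inequality \cite{P}: if $c_D$ are the coefficients of $g$ in the $\pm1$-valued Haar functions of a dyadic grid $\mathcal D$, then $\|c_D\|_{p,\mathcal D}\le C\|g\|_p$ for $1<p<\infty$.
\end{itemize}
The elementary properties of B-splines used below can be found in \cite{dB}.

For $I=[t,t+\ell]$, let $\bar g_I$ be the mean of $g$ over $I$, and put
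\[
\omega_I(g)=\frac1\ell\max_{x\in I}\biggl|\int_t^x(g-\bar g_I)\biggr| .
\]
So $\ell\,\omega_I(g)$ is the uniform distance on $I$ between a primitive of $g$ and its chord. For $a\in\mathcal A$ the function $a^{(m)}$ has mean zero, and integration by parts gives
\begin{equation}\label{tv}
|[g,a]_I|\le\TV(a^{(m)})\,\omega_I(g).
\end{equation}
We also need the quantity
\[
\omega_I^{A,\varepsilon}(g)=\sup\bigl\{|[g,a]_I|:\ a\in\mathcal A,\ \TV(a^{(m)})\le A,\ \|a^{(m)}\|_1\le\varepsilon\bigr\},
\]
which we set equal to zero if $I\not\subseteq[0,1]$. Part (ii) of the next lemma is the one-dimensional form of Dorronsoro's theorem \cite{Do}. We include its short proof.

\begin{lemma}\label{lem:lp}
Let $1<p<\infty$, $s=(1+\min(p,2))/2$, and $g\in L_p(\mathbb R)$.

{\rm(i)} Let $I\mapsto I'$ be an at most $L$-to-one map between countable families $\mathcal K$ and $\mathcal K'$, with $I'\subseteq I$ and $|I'|\ge\eta|I|$. Then
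\[
\|c_{I'}\|_{p,\mathcal K}\le C\eta^{-1/s}\|c_J\|_{p,\mathcal K'} .
\]

{\rm(ii)} If $\mathcal K$ is $\I$, $\J$, or a dyadic grid, then $\|\omega_I(g)\|_{p,\mathcal K}\le C\|g\|_p$.

{\rm(iii)} For every integer $N\ge0$,
\[
\|\omega_I^{A,\varepsilon}(g)\|_{p,\J}\le C\bigl(\varepsilon2^N+A2^{-N(1-1/s)}\bigr)\|g\|_p .
\]
\end{lemma}

\begin{proof}
(i) We have $|c_{I'}|^s\one_I\le\eta^{-1}M(|c_{I'}|^s\one_{I'})$. Apply the Fefferman--Stein inequality in $L_{p/s}(\ell_{2/s})$.

(ii) For a cell $D$ of a dyadic grid, integrating the Haar series of $g-\bar g_D$ gives
\[
\omega_D(g)\le\sum_{i\ge0}2^{-i}\max\bigl\{|c_{D'}|:\ D'\subseteq D,\ |D'|=2^{-i}|D|\bigr\}.
\]
Since $s>1$, part (i) and Paley's inequality prove the claim for dyadic grids.

Every interval $I$ lies in a cell $D$, $|D|\le6|I|$, of one of the two dyadic grids
\[
\bigl\{2^{-j}\bigl([i,i+1]+(-1)^j\tau\bigr):\ i,j\in\mathbb Z\bigr\},\qquad\tau\in\{0,1/3\}.
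\]
Indeed, if $3|I|<2^{-j}\le6|I|$, then $I$ cannot contain level $j$ endpoints of both grids. For such a cell $\omega_I(g)\le12\,\omega_D(g)$. The set of $I\in\mathcal K$ with $I\subseteq D$ and $|I|\ge|D|/6$ has measure at most $C$, and the claim follows.

(iii) Let $I\in\J_j$, and let $\tilde g$ be obtained by averaging $g$ over the dyadic cells $D$ of length $2^{-j-N}$. On $I$ we have $|\tilde g-\bar g_I|\le2L2^N\omega_I(g)$. The primitive of $g-\tilde g$ that vanishes at the left end of $I$ is bounded on $I$ by $2^{-j-N}\max_{D\subseteq I}\omega_D(g)$. Hence
\[
\omega_I^{A,\varepsilon}(g)\le2L2^N\varepsilon\,\omega_I(g)+A2^{-N}\max_{D\subseteq I}\omega_D(g),
\]
and we apply (i) and (ii).
\end{proof}

\subsection{Proof of Proposition \ref{pr:dec}}

Let $g=u^{(m)}$, and note that $u\in C^{m-1}(\mathbb R)$. In this proof constants depend on $m$ and $q$. For an interval $J$, let $\varepsilon_J$ be the least $\varepsilon\ge0$ such that some polynomial $Q^J$ of degree at most $m$ satisfies
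\begin{equation}\label{rel}
|u-Q^J|\le\varepsilon\,u\quad\text{on }J .
\end{equation}
The zero polynomial shows that $\varepsilon_J\le1$, and the minimum is attained by compactness. We fix a minimizer $Q^J$. It is non-negative on $J$.

Put $U_I=\max_Iu$, and call an interval $I$ \emph{regular} if
\[
U_I>2|I|^{m-1}\int_I|g| .
\]

\medskip\noindent
\textbf{I. Approximation in relative error.} We claim that if $I$ is regular, then
\begin{equation}\label{eps}
\varepsilon_J\le\frac{2|I|^{m-1}|J|\,\omega_J(g)}{U_I}\quad\text{for every interval }J\subseteq I .
\end{equation}
The point is that $u$ may have zeros in $J$.

By rescaling we may assume that $I=[0,1]$. Take distinct $x_1,\dots,x_m\in I$ and put $\gamma_i=\prod_{l\ne i}(x_i-x_l)^{-1}$. Let $u_*$ be the polynomial of degree less than $m$ that interpolates $u$ at these points. Lagrange's formula gives $|u_*|\le\sum_i|\gamma_i|u(x_i)$ on $I$. By Rolle's theorem, each derivative of $u-u_*$ of order $0,\dots,m-1$ has a zero in $I$, so $|u-u_*|\le\int_I|g|$ on $I$. Therefore
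\begin{equation}\label{lagr}
\sum_i|\gamma_i|\,u(x_i)\ge U_I/2 .
\end{equation}

Choose a polynomial $P$ of degree at most $m$ such that $P^{(m-1)}$ is the chord of $u^{(m-1)}$ over $J$. Then $E=u-P$ satisfies $|E^{(m-1)}|\le|J|\omega_J(g)$ on $J$. Put $\varepsilon=2|J|\omega_J(g)/U_I$. The sum $\sum_i\gamma_iE(x_i)$ is a divided difference of order $m-1$. So for $x_1,\dots,x_m\in J$ we obtain from \eqref{lagr}
\[
\Bigl|\sum_i\gamma_iE(x_i)\Bigr|\le|J|\,\omega_J(g)\le\varepsilon\sum_i|\gamma_i|\,u(x_i).
\]
If $m=1$, this is already \eqref{rel} for the polynomial $P$.

If $m\ge2$, the last inequality allows us to choose numbers $e_i$ with $|e_i|\le\varepsilon u(x_i)$ and $\sum_i\gamma_i[E(x_i)-e_i]=0$. The values $E(x_i)-e_i$ are then interpolated by a polynomial of degree at most $m-2$. Thus any $m$ of the closed convex sets
\[
\bigl\{H:\ \deg H\le m-2,\ |E(x)-H(x)|\le\varepsilon u(x)\bigr\},\qquad x\in J,
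\]
have a common point. These sets lie in a space of dimension $m-1$, and the intersection of any $m-1$ of them is compact. By Helly's theorem they all contain some $H$. Then $P+H$ satisfies \eqref{rel}, and \eqref{eps} is proved.

\medskip\noindent
\textbf{II. An increasing sequence of minorants.} Call $J\in\J_{j+1}$ a child of $I\in\J_j$ if $J\subset I$. Define
\[
\tau_I=2\sup\sum_{i\ge0}\varepsilon_{I_i}\in[0,\infty],\qquad W^I=[1-\tau_I+\varepsilon_I]_+\,Q^I ,
\]
where the supremum is over all chains $I=I_0\supset I_1\supset\cdots$ of successive children. By \eqref{rel} and $\tau_I\ge2\varepsilon_I$,
\begin{equation}\label{sandwich}
[1-\tau_I]_+\,u\le W^I\le[1-\tau_I+2\varepsilon_I]_+\,u\le u\quad\text{on }I .
\end{equation}
If $J$ is a child of $I$, then $\tau_I\ge2\varepsilon_I+\tau_J$, and so
\begin{equation}\label{order}
0\le W^I\le[1-\tau_J]_+\,u\le W^J\quad\text{on }J .
\end{equation}

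The B-splines satisfy $\sum_{I\in\J_j}b_I=1$ and the refinement equation $b_I=\sum_Js_{JI}b_J$. Here $J$ runs over the children of $I$, $s_{JI}\ge0$, and $\sum_Is_{JI}=1$ for each $J$. Put $w_j=\sum_{I\in\J_j}b_IW^I$. Then $0\le w_j\le u$ and
\[
w_{j+1}-w_j=\sum_{J\in\J_{j+1}}b_JR^J,\qquad R^J=W^J-\sum_Is_{JI}W^I .
\]
By \eqref{order}, $0\le R^J\le W^J\le u$ on $J$. If $J\not\subseteq[0,1]$, the polynomials $W^J$ and $R^J$ vanish on an interval and are therefore zero. For the same reason $w_0=0$.

\medskip\noindent
\textbf{III. The size of the pieces.} Let $\ell_j=L2^{-j}$, and for $I\in\J_j$ let
\[
\Omega_I=\sum_{i\ge0}2^{-i}\max\bigl\{\omega_J(g):\ J\in\J_{j+i},\ J\subseteq I\bigr\}.
\]
Parts (i) and (ii) of Lemma \ref{lem:lp} give $\|\Omega_I\|_{q,\J}\le C\|g\|_q$.

If $I\in\J_j$ is regular, then \eqref{sandwich} and \eqref{eps} give $u-W^I\le\tau_IU_I\le4\ell_j^m\Omega_I$ on $I$. If it is not, then $u-W^I\le u\le2\ell_j^mMg$ on $I$. Hence
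\[
\frac{u-w_j}{\ell_j^m}\le4\sum_{I\in\J_j}\Omega_Ib_I+\frac u{\ell_j^m}\,\one\Bigl\{\frac u{\ell_j^m}\le2Mg\Bigr\}.
\]
At each point, the non-zero values of the last term form a geometric progression in $j$ that is bounded by $2Mg$. So the sum of their squares is at most $C(Mg)^2$, and we obtain
\begin{equation}\label{resid}
\Bigl\|\Bigl(\sum_{j\ge0}\ell_j^{-2m}(u-w_j)^2\Bigr)^{1/2}\Bigr\|_q\le C\|g\|_q .
\end{equation}
In particular, $w_j\to u$ in $L_1$, which gives the expansion.

Finally, let $J\in\J_{j+1}$ and $x\in J$. We have $b_JR^J\le u-w_j$. Since all norms on polynomials of degree at most $m$ are equivalent,
\[
\max_JR^J\le\frac C{|J|}\int_Jb_JR^J\le C\,M(u-w_j)(x).
\]
The intervals of $\J_{j+1}$ have bounded overlap, so the Fefferman--Stein inequality and \eqref{resid} complete the proof.

\subsection{Proof of Theorem \ref{th:main}}

Functions on $[0,1]$ are extended by zero when Lemma \ref{lem:lp} is applied.

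\medskip\noindent
\textbf{I. A lower bound.} For $f_0\in\M_m$, \eqref{positive} and \eqref{tv} give
\[
\lambda_I(f)\le\lambda_I(f-f_0)\le C\omega_I(f-f_0).
\]
By Lemma \ref{lem:lp}(ii), the left inequality in \eqref{main} holds for all $m$ and $r$.

\medskip\noindent
\textbf{II. Duality.} Let $\mathcal R$ be the set of polynomials $R$ of degree at most $m$ with $0\le R\le1$ on $[0,1]$. For $I\in\J$ put
\[
\mu_I(f)=\sup_{R\in\mathcal R}\bigl(-[f,bR]_I\bigr)
\]
if $I\subseteq[0,1]$, and $\mu_I(f)=0$ otherwise. We show that
\begin{equation}\label{weak}
\dist_p(f,\M_m)\le C_0\,\|\mu_I(f)\|_{p,\J} .
\end{equation}

Let $q=p/(p-1)$. By the Hahn--Banach theorem there is $g\in L_q[0,1]$, $\|g\|_q\le1$, such that
\[
(-1)^m\int gf_0\ge0\ \ \text{for all }f_0\in\M_m,\qquad(-1)^m\int gf=-\dist_p(f,\M_m).
\]
Define
\[
u(x)=\frac{(-1)^m}{(m-1)!}\int_0^1g(y)(y-x)^{m-1}\one\{y>x\}\,dy .
\]
The functions $y\mapsto(y-x)^{m-1}\one\{y>x\}$ belong to $\M_m$, so $u\ge0$. Every polynomial of degree less than $m$ belongs to $\M_m$ together with its negative, so $u=0$ outside $[0,1]$. Also $u^{(m)}=g$.

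By Proposition \ref{pr:dec}, $u=\sum_I|I|^mc_I\,(b\tilde R^I)_I$, where $\tilde R^I\in\mathcal R$, $c_I\ge0$, and $\|c_I\|_{q,\J}\le C$. For smooth $\phi$, integration by parts and \eqref{pairing} give
\[
(-1)^m\int g\phi=\int u\,\phi^{(m)}=\sum_I|I|\,c_I\,[\phi,b\tilde R^I]_I .
\]
For any numbers $d_I$, the Cauchy--Schwarz and H\"older inequalities give
\[
\sum_I|I|\,c_I|d_I|\le\|c_I\|_{q,\J}\,\|d_I\|_{p,\J} .
\]
In view of \eqref{tv} and Lemma \ref{lem:lp}(ii), the first and last members of the above identity are thus continuous in $\phi\in L_p$. So they coincide for $\phi=f$ as well. Since $c_I\ge0$, we get $\dist_p(f,\M_m)\le\sum_I|I|c_I\mu_I(f)$, and \eqref{weak} follows.

\medskip\noindent
\textbf{III. Approximation from below.} Now let $m\le2r$. We approximate every $a=bR$, with $R\in\mathcal R$ and $R\not\equiv0$, from below by positive combinations of the functions $(KP^2)_J$. All bounds will be uniform in $R$.

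Let $\delta$ be small, with $1/\delta$ an integer. Take a smooth partition of unity $\chi_i(y)=\chi(y/\delta-i)$, where $\chi\ge0$ is supported in $[-1,1]$. Only $0\le i\le1/\delta$ matter. Call $i$ \emph{exceptional} if $i\le3$, or $i\ge1/\delta-3$, or $R$ has $m$ complex roots, counted with multiplicity, in the disc $|z-i\delta|<3\delta$. There are at most $14$ exceptional indices.

For an exceptional $i$ we have $|a^{(l)}|\le C\delta^{m-l}$, $0\le l\le m+1$, on the support of $\chi_i$. Near the endpoints this holds because $a$ is bounded in $C^{m+1}(\mathbb R)$ and vanishes outside $[0,1]$. In the remaining case it follows from the factorization of $R$. So $a_2=\sum_{i\ \rm exceptional}\chi_ia$ satisfies
\begin{equation}\label{a2}
\TV(a_2^{(m)})\le C,\qquad\|a_2^{(m)}\|_1\le C\delta .
\end{equation}

Let $i$ be non-exceptional. Write $R=N_iF_i$, where $N_i$ is the monic polynomial formed by the roots of $R$ in the above disc. The real ones lie in $(0,1)$ and so have even multiplicities, and the others come in conjugate pairs. Hence $N_i\ge0$ on $\mathbb R$. Its degree is even and less than $m\le2r$, and so is at most $2r-2$. Therefore
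\[
N_i=P_{i1}^2+P_{i2}^2,\qquad\deg P_{il}<r,\quad|P_{il}|\le C .
\]
The polynomial $F_i$ has bounded coefficients and no roots in the disc. So it is positive on $\Delta_i=[(i-2)\delta,(i+2)\delta]$, and $\max_{\Delta_i}F_i\le5^m\min_{\Delta_i}F_i$. Since $b>0$ on $(0,1)$, the function $\phi_i=\chi_ibF_i\ge0$ satisfies
\begin{equation}\label{phi}
\|\phi_i\|_{C^{m+1}}\le C_\delta\min_{\Delta_i}(bF_i)\le C_\delta .
\end{equation}
Here and below $C_\delta$ denotes constants that may also depend on $\delta$. We have $a=a_2+\sum_i\phi_iN_i$, where from now on $i$ runs over the non-exceptional indices.

For $\eta\le\delta/(m+1)$ define, in the continuous and dyadic cases respectively,
\[
T_\eta\phi(y)=\frac1{\eta\int K}\int\phi(t)K\Bigl(\frac{y-t}\eta\Bigr)dt,\qquad
T_\eta\phi(y)=\sum_{n\in\mathbb Z}\phi(n\eta)B_m\Bigl(\frac y\eta-n\Bigr).
\]
In both cases $T_\eta\phi_i$ is supported in $\Delta_i$, and
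\begin{equation}\label{T}
\begin{split}
\|(T_\eta\phi_i-\phi_i)^{(l)}\|_\infty&\le C\eta\|\phi_i\|_{C^{m+1}},\quad0\le l\le m,\\
\TV\bigl((T_\eta\phi_i)^{(m)}\bigr)&\le C\|\phi_i\|_{C^{m+1}} .
\end{split}
\end{equation}
For the convolution this is clear. For the spline it follows from the formula $(T_\eta\phi)^{(l)}(y)=\sum_n\eta^{-l}\nabla^l\phi(n\eta)B_{m-l}(y/\eta-n)$, where $\nabla$ is the backward difference with step $\eta$.

By \eqref{phi} and \eqref{T}, $|T_\eta\phi_i-\phi_i|N_i\le C_\delta\eta\,a\one_{\Delta_i}$. Summing over $i$, we get $\sum_i(T_\eta\phi_i)N_i\le(1+C_\delta\eta)a$. With this constant, put
\[
a_1=\frac1{1+C_\delta\eta}\sum_i(T_\eta\phi_i)(P_{i1}^2+P_{i2}^2),\qquad a_3=\sum_i\phi_iN_i-a_1 .
\]
Then
\begin{equation}\label{a3}
a-a_1=a_2+a_3\ge0,\qquad\TV(a_3^{(m)})\le C_\delta,\qquad\|a_3^{(m)}\|_1\le C_\delta\eta .
\end{equation}

\medskip\noindent
\textbf{IV. An upper bound.} Let $f_0\in\M_m$ and $I\in\J$, $I\subseteq[0,1]$. Since $a_2+a_3\ge0$, \eqref{positive} gives
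\begin{equation}\label{split}
-[f,a]_I\le-[f,a_1]_I+|[f-f_0,a_2]_I|+|[f-f_0,a_3]_I| .
\end{equation}
The function $(a_1)_I$ is a positive combination of functions $(KP^2)_J$ with $|P|\le C$ and $J\subseteq I$. Here $|J|=\eta|I|$ in the continuous case, and $|J|=(m+1)\eta|I|$ in the dyadic one.

Let $\eta_0\le\delta/(m+1)$ be such that $L\eta_0$ is a negative power of $2$. In the dyadic case we take $\eta=\eta_0$, so that the intervals $J$ belong to $\I$. In the continuous case we average \eqref{split} over $\eta\in[\eta_0/2,\eta_0]$. Using \eqref{a2} and \eqref{a3} and taking the supremum over $R$, we obtain
\begin{equation}\label{absorb}
\mu_I(f)\le C_{\delta,\eta_0}\Lambda_I+\omega_I^{C,\,C\delta}(f-f_0)+\omega_I^{C_\delta,\,C_\delta\eta_0}(f-f_0),
\end{equation}
where
\[
\Lambda_I=\int\lambda_J(f)\,\one\bigl\{J\subseteq I,\ |J|\ge\eta_0|I|/2\bigr\}\,\nu(dJ).
\]
By Lemma \ref{lem:lp}(iii), we can fix first $\delta$ and then $\eta_0$ so small that each of the last two terms in \eqref{absorb} has $\|\cdot\|_{p,\J}$-norm at most $\|f-f_0\|_p/(4C_0)$. These choices depend only on $m,r,p,K$.

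To bound the first term, put
\[
G_j^2(x)=\int\lambda_J^2(f)\,\one_J(x)\,\one\{\eta_0\ell_j/2\le|J|\le\ell_j\}\,\nu(dJ),\qquad\ell_j=L2^{-j}.
\]
Then $\sum_jG_j^2\le C(S^-f)^2$. For each $x$ and $j$, the windows in this integral form a set of $\nu$-measure at most $C$. So by Fubini's theorem and the Cauchy--Schwarz inequality,
\[
\Lambda_I\le\frac C{|I|}\int_IG_j\le C\,MG_j(x),\qquad x\in I\in\J_j .
\]
The Fefferman--Stein inequality gives $\|\Lambda_I\|_{p,\J}\le C\|S^-f\|_p$. Now \eqref{weak} and \eqref{absorb} yield
\[
\dist_p(f,\M_m)\le C\|S^-f\|_p+\tfrac12\|f-f_0\|_p .
\]
Minimizing over $f_0\in\M_m$ proves \eqref{main}.

\medskip\noindent
\textbf{V. The case $m>2r$.} Let $x_0=1/2$ and
\[
e_l(x)=\frac{(x-x_0)^{m-1-2l}}{(m-1-2l)!}\,\one\{x>x_0\},\qquad0\le l\le r .
\]
These functions are bounded, and $[e_l,a]_I=|I|^{m-1}(a_I)^{(2l)}(x_0)$ for $a\in\mathcal A$. For $\mathbf n=(n_0,\dots,n_{r-1})\in\mathbb R_+^r$ put
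\[
f_{\mathbf n}=\sum_{l<r}n_le_l-e_r .
\]
Take a smooth $a\ge0$, supported in $(0,1)$, that equals $(x-x_0)^{2r}$ near $x_0$. Then $[f_{\mathbf n},a]_{[0,1]}=-(2r)!$. By \eqref{positive} and H\"older's inequality,
\[
\dist_p(f_{\mathbf n},\M_m)\ge(2r)!\big/\|a^{(m)}\|_q\quad\text{for all }\mathbf n .
\]
By homogeneity, it remains to show that $\inf_{\mathbf n}\|S^-f_{\mathbf n}\|_p=0$.

Fix $I$ and let $V_P=(KP^2)_I$. This is a non-negative function of class $C^{2r}$, and
\[
\lambda_I(f_{\mathbf n})=|I|^{m-1}\max_{|P|\le1}\Bigl[V_P^{(2r)}(x_0)-\sum_{l<r}n_lV_P^{(2l)}(x_0)\Bigr].
\]
For $0\le l\le r$, let $\mathcal Z_l$ be the compact set of all $P$ with $|P|\le1$ and $V_P^{(2i)}(x_0)=0$ for $i<l$. Since $V_P\ge0$, for $P\in\mathcal Z_l$ all derivatives of order less than $2l$ vanish at $x_0$, and $V_P^{(2l)}(x_0)\ge0$.

As $n_0\to\infty$, the maximum therefore decreases to the maximum over $\mathcal Z_1$. As $n_1\to\infty$, the latter decreases to the maximum over $\mathcal Z_2$, and so on. The iterated limit is
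\[
|I|^{m-1}\max_{P\in\mathcal Z_r}V_P^{(2r)}(x_0).
\]
It is non-zero only if some $V_P$ has a zero of exact order $2r$ at $x_0$. As $\deg P^2\le2r-2$, this forces $K_I$ to have a zero of exact order between $1$ and $2r$ at $x_0$. The B-spline has no such zeros. For a general $K$ they are isolated, so the corresponding windows form a $\nu$-null set.

Thus the iterated limit vanishes $\nu$-almost everywhere. By Part I, $\|S^-f_{\mathbf n}\|_p<\infty$ for every $\mathbf n$. So $r$ successive applications of the dominated convergence theorem finish the proof.

\subsection{Proof of Theorem \ref{th:multi}}

Let $\mathcal C_i$ be the cone of functions that are non-decreasing in the $i$-th variable, and let $\Pi_i$ be the projection onto it. It acts on each line in direction $i$ as the projection $\Pi$ onto $\M_1$. By Theorem \ref{th:haar},
\[
c\,\mathcal E_i(f)\le\dist_2^2(f,\mathcal C_i)\le C\,\mathcal E_i(f).
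\]
This gives the lower bound. For the upper bound it suffices to show that
\begin{equation}\label{tensor}
\dist_2^2\bigl(f,\M^{[d]}\bigr)\le\sum_i\dist_2^2(f,\mathcal C_i).
\end{equation}

The map $\Pi$ preserves order. Indeed, let $g\le g'$. Apply the variational inequalities for $\Pi g$ and $\Pi g'$ to the monotone functions $\min(\Pi g,\Pi g')$ and $\max(\Pi g,\Pi g')$, respectively. Adding them gives
\[
\bigl\langle g'-g+\Pi g-\Pi g',\,[\Pi g-\Pi g']_+\bigr\rangle\le0,
\]
so $\Pi g\le\Pi g'$. It follows that $\Pi_i$ maps each $\mathcal C_l$ into itself. Since $\Pi_i$ is non-expansive, $\dist_2(\Pi_if,\mathcal C_l)\le\dist_2(f,\mathcal C_l)$.

The functional $E_l(f)=\dist_2^2(f,\mathcal C_l)/2$ is convex and has the Lipschitz gradient $g_l=f-\Pi_lf$. Hence
\[
E_l(f)\ge E_l(f-g_i)\ge E_l(f)-\langle g_l,g_i\rangle ,
\]
that is, $\langle g_l,g_i\rangle\ge0$. So $E=\sum_lE_l$ satisfies $\|\nabla E\|_2^2\ge\sum_l\|g_l\|_2^2=2E$.

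Consider the flow $\dot f_s=-\nabla E(f_s)$ started at $f$. Along it $dE/ds\le-2E$ and, as long as $E>0$,
\[
\frac d{ds}\sqrt{2E(f_s)}=-\frac{\|\nabla E(f_s)\|_2^2}{\sqrt{2E(f_s)}}\le-\|\dot f_s\|_2 .
\]
So the trajectory has length at most $\sqrt{2E(f)}$ and converges to a point where $E=0$. This point lies in $\M^{[d]}$, which proves \eqref{tensor}.

\subsection{Proof of Proposition \ref{pr:map}}

Let $A=\sigma\sqrt{\log(1/\sigma)}/10$ and
\[
f_\sigma(1/2+x)=-A\operatorname{sign}(x)\Bigl[\max(|x|,\sigma^{3/2})^{-1/2}-\sigma^{-1/2}\Bigr]_+ .
\]
This function is non-decreasing on each side of $1/2$ and is bounded by $1$ for small $\sigma$. By antisymmetry, $\langle f_\sigma,f_0\rangle\le0$ for all $f_0\in\M_1$. Hence
\[
\dist_2^2(f_\sigma,\M_1)=\|f_\sigma\|_2^2\ge2A^2\int_{\sigma^{3/2}}^{\sigma/4}\frac{dx}{4x}\ge c\,\sigma^2\log^2\frac1\sigma .
\]

Only the coefficients with $t=1/2$ can be negative. Their standardized sizes satisfy
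\[
s_h=\frac{|\theta_{h,1/2}(f_\sigma)|}{\sigma\sqrt{2/h}}\le\frac{3A}\sigma\min\Bigl(1,\sqrt{\sigma/h}\Bigr).
\]
Using the same noise for $f_\sigma$ and for $f=0$, we see that the power is at most
\[
\alpha+\sum_{h\in\mathcal H}\bigl[\Phi(q_h)-\Phi(q_h-s_h)\bigr].
\]
The terms with $h>\sqrt\sigma$ are bounded by $s_h$, and their sum tends to zero.

The $1/(2h)$ statistics with $t\in\mathcal G_h$ are independent, so the level constraint implies $\Phi(q_h)^{1/(2h)}\ge1-\alpha$. For small $\sigma$ and $h\le\sqrt\sigma$ this gives $q_h\ge\sqrt{\log(1/h)}\ge2s_h$. The corresponding terms are then at most $h^{1/8}$, and their sum also tends to zero.

\subsection{Proof of Theorem \ref{th:oracle}}

Let $\Xi_D=|I(D)|^{1/2}H_{I(D)}(n)$, with $\Xi_D=0$ if $I(D)\not\subseteq[0,1]$. Then
\[
|v_D(Y)-v_D(f)|\le\sigma\|\Xi_D\|_F .
\]
By \eqref{bessel}, the entries of the matrices $\Xi_D$ form a centered Gaussian vector whose covariance matrix has norm at most $\Gamma$. So for every tree $T$
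\[
\mathbf E\exp\biggl[\frac1{4\Gamma}\sum_{D\in T}\|\Xi_D\|_F^2\biggr]\le2^{r^2|T|/2}.
\]
By the Markov inequality and the choice of $\varkappa$, for $x\ge0$,
\[
\mathbf P\Bigl\{\sum_{D\in T}\|\Xi_D\|_F^2>\varkappa(|T|+x)\Bigr\}\le8^{-|T|}{\rm e}^{-x}.
\]
There are at most $4^N$ trees with $N$ cells. Hence, with probability at least $1-{\rm e}^{-x}$,
\begin{equation}\label{noise}
\sum_{D\in T}\|\Xi_D\|_F^2\le\varkappa(|T|+x)\quad\text{for all trees }T .
\end{equation}

If $f\in\M_m$, then all $v_D(f)$ vanish, and \eqref{noise} with $x=\log(1/\alpha)$ gives the level. For a general $f$ we have $v_D^2(Y)\ge v_D^2(f)/2-\sigma^2\|\Xi_D\|_F^2$. So \eqref{suff} and \eqref{noise} with $x=\log(1/\beta)$ imply $Z>\varkappa\log(1/\alpha)$. The last assertion of the theorem follows from \eqref{suff} and \eqref{energy}.

\subsection{Proof of Theorem \ref{th:minimax}}

\textbf{I. An upper bound.} Let $f\in\mathcal F_m(k)$, and let $X$ consist of its cut points together with $0$ and $1$. Consider the infinite set of cells
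\[
T_\rho=\{D:\ \dist(D,X)\le\rho|D|\}.
\]
It is closed under taking parents and has at most $(k+2)(2\rho+2)$ cells at each level. We claim that
\begin{equation}\label{capture}
\sum_Dv_D^2(f)\le C\sum_{D\in T_{5m+1}}v_D^2(f).
\end{equation}

Every cell outside $T_{2m}$ lies in a maximal cell $W\notin T_{2m}$, and for such $W$
\[
2m|W|<\dist(W,X)\le(4m+1)|W| .
\]
The neighbors $W_i=W+i|W|$, $|i|\le m$, belong to $T_{5m+1}$, and all the windows $I(W_i)$ lie in the same open piece. Also $I(D)\subseteq I(W)$ for $D\subseteq W$. If $f^{(m)}\ge0$ on that piece, then $v_D(f)=0$ for all $D\subseteq W$.

Otherwise $\mu=-f^{(m)}$ is a non-negative measure on the piece. Since $P^2\le r$ on $[0,1]$ when $|P|\le1$, every window $I$ in the piece satisfies
\[
|I|^{m-1}\int K_I\,d\mu\le\lambda_I(f)\le r|I|^{m-1}\int K_I\,d\mu .
\]
The B-splines of a given level sum to at most one, and $\sum_{|i|\le m}K_{I(W_i)}=1$ on $I(W)$. Therefore
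\[
\sum_{D\subseteq W}v_D^2(f)\le C\sum_{l\ge0}\bigl(2^{-l}|W|\bigr)^{2m-1}\mu^2(I(W))\le C\sum_{|i|\le m}v_{W_i}^2(f).
\]
Each cell occurs as some $W_i$ at most $2m+1$ times, so \eqref{capture} holds.

Let $T$ be the part of $T_{5m+1}$ at levels $j\le j_\sigma$. It is a tree with $|T|\le Ck\log(1/\sigma)$. Since $|f|\le1$, we have $v_D^2(f)\le C|D|$, so the remaining cells of $T_{5m+1}$ contribute at most $Ck\sigma^2$. By \eqref{energy} and \eqref{capture},
\[
\sum_{D\in T}v_D^2(f)\ge c\,\dist_2^2(f,\M_m)-Ck\sigma^2 ,
\]
and \eqref{suff} follows.

\medskip\noindent
\textbf{II. A lower bound.} Put
\[
l=\lfloor k/2\rfloor,\qquad w=\epsilon\sigma^2\log(1/\sigma),\qquad N=\lfloor1/(3lw)\rfloor .
\]
Place in $[0,1]$ $l$ groups of $N$ intervals of length $3w$, all with disjoint interiors. In each group choose one interval, uniformly and independently. Let $f$ be the indicator of the union of the middle thirds of the chosen intervals. Then $f\in\mathcal F_m(k)$.

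The function $\one_{[1/3,2/3]}$ is at a positive distance from the closed cone $\M_m$. Restricting $f$ to the chosen intervals and rescaling, we get
\[
\dist_2^2(f,\M_m)\ge c\,lw\ge c\,\epsilon\,\sigma^2k\log(1/\sigma).
\]
Let $\mathcal L$ be the likelihood ratio of this mixture with respect to the null element $f=0$. For small $\sigma$ we have $N\ge1/(6lw)$, and so
\[
\mathbf E_0\mathcal L^2=\biggl(1+\frac{{\rm e}^{w/\sigma^2}-1}N\biggr)^l\le\exp\bigl(6l^2w\sigma^{-\epsilon}\bigr)\le\exp\Bigl(6\sigma^\epsilon\log\frac1\sigma\Bigr)\to1 .
\]
Hence the average power of any level $\alpha$ test over the mixture is at most $\alpha+o(1)$, which proves the theorem.

\end{document}
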